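# Hoelder stability of inclusions: A short proof by rational levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kummer characterized calmness and the Aubin property, with any exponent $q>0$, by descent conditions and by the behavior of two iteration schemes. We give a short self-contained proof of this theorem and of the underlying solvability lemma, with the original constants. As in his work, the solution mapping has a closed graph and acts from a normed space, complete or not, into a complete metric space. The proof rests on one rule: list the positive rationals and, at step $k$, descend below the $k$-th of them if this is possible. It uses no approximate minimizers, no variational principle and no transfinite argument.

**Key words.** Generalized equations, Hoelder stability, calmness, Aubin property, descent steps, Ekeland's principle.

**Mathematics Subject Classification 2020.** 49J53, 49K40, 90C31.

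## 1 Introduction

Let $X$ be a complete metric space, $P$ a real normed space and $F:X\rightrightarrows P$ a multifunction with closed graph. We consider the inclusion

$$p\in F(x),\qquad\text{with solution sets } S(p)=F^{-1}(p). \tag{1.1}$$

Kummer [11] proved that calmness and the Aubin property of $S$, with exponent $q>0$, can each be characterized in four ways: by two descent conditions and by two solution procedures. This is his Theorem 4.6, which depends on his Lemma 2.4 and Theorem 4.4. All three statements are proved below in full generality. For the Lipschitz case in Banach spaces see [10], and for a continuation of the approach see [9].

The difficulty lies in the lemma. Its hypothesis allows a descent step from every nearby non-solution but does not bound the progress from below. A sequence of such steps may therefore converge to a point which is not a solution.

We know of two earlier remedies. The first makes each step almost optimal. It is used in [11], in the closely related Theorem 2.12 of Khanh, Kruger and Thao [8], and in the usual proofs of Ekeland's principle [5] and the Brezis-Browder principle [2]. The second continues beyond the limit, by Zorn's lemma [1, 4] or by transfinite recursion. Gigli [7, Sect. 3.2] presents both kinds of proof side by side. One can also deduce the lemma from Ekeland's principle, but this only moves the same work into the proof of that principle.

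Here we fix the targets of all steps in advance: step $k$ tries to get below the $k$-th rational. If descent from the limit were possible, it would cross some rational, and that rational would have been crossed when its turn came.

The order relation which we use, and the Cauchy argument attached to it, are classical [1, 3, 4]. Meeting countably many requirements one at a time is the idea of the Rasiowa-Sikorski lemma [12], and countability conditions for maximal elements occur in [6]. Our contribution is the use of this idea to select descent steps, together with the treatment of all procedures by a single inequality. We have not found the rule in the literature on Ekeland's principle, although so elementary a device may have been noticed before.

Sect. 2 contains the basic lemma, and Sect. 4 the stability theorem. Sect. 3 compares the argument with earlier ones and is not needed for the proofs.

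**Notations:** $B(x,r)$ is a closed ball, $\operatorname{conv}\{p,\pi\}$ is the segment between $p$ and $\pi$, and $\operatorname{gph}S=\{(p,x)\mid x\in S(p)\}$. We abbreviate $z=(p,x)$, $z'=(p',x')$ and $z_k=(p_k,x_k)$.

## 2 Stability and the basic Lemma

### 2.1 The two stability properties

Our standing assumptions are

$$\begin{gathered}X \text{ is a complete metric space},\quad P\text{ is a real normed space},\quad q>0,\\ S:P\rightrightarrows X\text{ has a closed graph},\quad (\bar p,\bar x)\in\operatorname{gph}S.\end{gathered}\tag{2.1}$$

**Definition 1.** $S$ has the *Aubin property* $[q]$ at $(\bar p,\bar x)$ if there are $\varepsilon,\delta,L>0$ such that

$$S(\pi)\cap B(x,L\|p-\pi\|^q)\ne\emptyset\quad\text{for all } p,\pi\in B(\bar p,\delta),\ x\in S(p)\cap B(\bar x,\varepsilon). \tag{2.2}$$

$S$ is *calm* $[q]$ at $(\bar p,\bar x)$ if this is required for $\pi=\bar p$ only. $\diamond$

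### 2.2 Descending sequences

Given $\pi\in P$ and $L>0$, define on $P\times X$

$$h(z)=L\|p-\pi\|^q,\qquad z'\preceq z\ \iff\ d(x',x)\le h(z)-h(z'). \tag{2.3}$$

The relation $\preceq$ is reflexive, and it is transitive by the triangle inequality. Since $h\ge0$ and $d\ge 0$,

$$z\preceq z_1\quad\text{implies}\quad d(x,x_1)\le L\|p_1-\pi\|^q\ \text{ and }\ \|p-\pi\|\le\|p_1-\pi\|. \tag{2.4}$$

**Lemma 2.1.** *Suppose (2.1). Let $z_k\in\operatorname{gph}S$ satisfy $z_{k+1}\preceq z_k$ for all $k$, and let $p_k\to\eta$. Then $z_k$ converges to a point $z=(\eta,\xi)\in\operatorname{gph}S$, and $z\preceq z_k$ for all $k$.* $\diamond$

*Proof.* For $n\ge k$ we have $d(x_n,x_k)\le h(z_k)-h(z_n)$. The numbers $h(z_k)$ converge, so $x_k$ is a Cauchy sequence and has a limit $\xi$. The closed graph contains $(\eta,\xi)$, and $n\to\infty$ gives $z\preceq z_k$. $\square$

### 2.3 The solvability statement

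The next statement is [11, Lemma 2.4]. The assumption $\bar p\in C$ made there is not needed.

**Lemma 2.2.** *Suppose (2.1). Let $C\subset P$ be convex, $\lambda,\varepsilon,\delta>0$ and $\pi\in B(\bar p,\delta)\cap C$. Assume that*

$$\begin{gathered}\text{each }(p,x)\in\operatorname{gph}S\text{ with } p\in B(\bar p,\delta)\cap C,\ p\ne\pi,\ x\in B(\bar x,\varepsilon)\\ \text{admits some }(p',x')\in\operatorname{gph}S\text{ with}\\ p'\in\operatorname{conv}\{p,\pi\}\quad\text{and}\quad\|p'-\pi\|^q+\lambda d(x',x)<\|p-\pi\|^q.\end{gathered}\tag{2.5}$$

*Let $(p_1,x_1)\in\operatorname{gph}S$ satisfy*

$$p_1\in B(\bar p,\delta)\cap C\quad\text{and}\quad d(x_1,\bar x)+\lambda^{-1}\|p_1-\pi\|^q\le\varepsilon. \tag{2.6}$$

*Then $S(\pi)\cap B(x_1,\lambda^{-1}\|p_1-\pi\|^q)\neq\emptyset$.* $\diamond$

*Proof.* Put $L=\lambda^{-1}$ in (2.3) and $G=\{(p,x)\in\operatorname{gph}S\mid p\in\operatorname{conv}\{p_1,\pi\}\}$. List the positive rationals as $r_1,r_2,\dots$ and apply, starting from $z_1$,

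**Procedure R:** If some $w\in G$ satisfies $w\preceq z_k$ and $h(w)<r_k$, take any such $w$ as $z_{k+1}$. Otherwise put $z_{k+1}=z_k$.

The points $p_k$ lie on a segment, at non-increasing distance from its endpoint $\pi$, so they converge in that segment. By Lemma 2.1, there is $z=(\eta,\xi)\in G$ with $z\preceq z_k$ for all $k$. By (2.4), $d(\xi,x_1)\le\lambda^{-1}\|p_1-\pi\|^q$. It remains to show $\eta=\pi$.

Suppose $\eta\ne\pi$. We have $\xi\in B(\bar x,\varepsilon)$ by (2.6), and $\eta\in B(\bar p,\delta)\cap C$ by convexity. So (2.5) provides $z'\in G$ with $z'\preceq z$ and $h(z')<h(z)$. Choose $k$ with

$$h(z')<r_k<h(z).$$

Since $z'\preceq z\preceq z_k$, the point $z'$ was a candidate at step $k$. Hence $h(z_{k+1})<r_k<h(z)$, which contradicts $z\preceq z_{k+1}$. $\square$

## 3 Interpretations of Procedure R

### 3.1 Ekeland's principle

Lemma 2.2 implies Ekeland's principle [11, Sect. 3.2], so a self-contained proof of the lemma must contain a proof of that principle. To allow a direct comparison with the textbook argument, we write out the rule in this setting.

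**Proposition 3.1.** (Ekeland [4]) *Let $X$ be a complete metric space and $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below. Let $f(x_1)<\infty$ and $\lambda>0$. Then some $\xi\in X$ satisfies*

$$f(\xi)+\lambda d(\xi,x_1)\le f(x_1)\quad\text{and}\quad f(x)+\lambda d(x,\xi)>f(\xi)\ \ \forall x\ne\xi.\qquad\diamond$$

*Proof.* Write $x'\preceq x$ if $f(x')+\lambda d(x',x)\le f(x)$, and let $r_1,r_2,\dots$ list all rationals. Choose $x_{k+1}\preceq x_k$ with $f(x_{k+1})<r_k$ if possible, and $x_{k+1}=x_k$ otherwise. The values $f(x_k)$ are non-increasing and bounded below, so $x_k$ is a Cauchy sequence. By lower semicontinuity, its limit satisfies $\xi\preceq x_k$ for all $k$.

If $x\preceq\xi$ and $x\ne\xi$, then $f(x)<r_k<f(\xi)$ for some $k$. Now $x\preceq x_k$ forces $f(x_{k+1})<r_k<f(\xi)$, contrary to $\xi\preceq x_{k+1}$. $\square$

### 3.2 What is saved

A proof by almost optimal steps introduces an infimum at each iterate and selects the next iterate within a tolerance. It then needs a limit argument to turn approximate optimality of the iterates into exact optimality of the limit. These are the quantities $\mu(p_k,x_k)$ and $1/k$ in [11], the numbers $c_n$ in [8, Thm. 2.12], and the functions $i$ and $D$ in [7]. Procedure R has no counterpart to any of them, and its contradiction occurs at one finite index.

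Proofs by Zorn's lemma or transfinite recursion also dispense with tolerances, but they must take limits along chains which are not sequences. Procedure R uses one ordinary sequence.

The gain concerns the proof only. Each step of R asks an existence question about the whole set $G$, so R is not a numerical method.

## 4 Linear descent and the stability theorem

Fix $\pi\in P$. For $0<\lambda\le1$, a *$\lambda$-step* leads from $(p,x)\in\operatorname{gph}S$ to a point $(p',x')\in\operatorname{gph}S$ with

$$\lambda d(x',x)\le\|p-\pi\|^q\quad\text{and}\quad\|p'-\pi\|\le(1-\lambda)\|p-\pi\|. \tag{4.1}$$

A $\lambda$-step is also a $\lambda'$-step for $0<\lambda'\le\lambda$. The second descent condition of [11] is that

$$\text{each }(p,x)\in\operatorname{gph}S\cap[B(\bar p,\delta)\times B(\bar x,\varepsilon)]\text{ admits a $\lambda$-step.} \tag{4.2}$$

The two procedures of [11] start at $z_1\in\operatorname{gph}S$ and run as follows.

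**Procedure S2:** With fixed $\lambda\in(0,1)$, pass from $z_k$ to $z_{k+1}$ by any $\lambda$-step.

**Procedure S3:** Begin with $\lambda_1=1$. If $z_k$ admits a $\lambda_k$-step, pass to $z_{k+1}$ by any such step and put $\lambda_{k+1}=\lambda_k$. Otherwise put $z_{k+1}=z_k$ and $\lambda_{k+1}=\lambda_k/2$.

Both are covered by the relation (2.3), as the proof of the next lemma shows. The lemma contains [11, Thm. 4.4].

**Lemma 4.1.** *Suppose (2.1). Let $\pi\in P$, $z_1\in\operatorname{gph}S$, $0<\lambda<1$ and*

$$L=[\lambda(1-(1-\lambda)^q)]^{-1}. \tag{4.3}$$

*(i) Every infinite sequence of $\lambda$-steps from $z_1$ converges to a point $(\pi,\xi)$ with $\xi\in S(\pi)\cap B(x_1,L\|p_1-\pi\|^q)$.*

*(ii) Assume (4.2) and*

$$d(x_1,\bar x)+L\|p_1-\pi\|^q\le\varepsilon,\qquad\|p_1-\pi\|+\|\pi-\bar p\|\le\delta. \tag{4.4}$$

*Then $z_1$, and every point reached from it by finitely many $\lambda$-steps, admits a $\lambda$-step.* $\diamond$

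*Proof.* Use (2.3) with this $L$. A $\lambda$-step from $z$ to $z'$ satisfies $z'\preceq z$, because

$$h(z)-h(z')\ \ge\ L(1-(1-\lambda)^q)\|p-\pi\|^q\ =\ \lambda^{-1}\|p-\pi\|^q\ \ge\ d(x',x).$$

In (i), $p_k\to\pi$ by (4.1), so Lemma 2.1 and (2.4) give the assertion. In (ii), each point in question is $\preceq z_1$. By (2.4) and (4.4), it lies in $B(\bar p,\delta)\times B(\bar x,\varepsilon)$, where (4.2) applies. $\square$

We can now prove [11, Thm. 4.6]. Call initial data $(p_1,x_1,\pi)$ *$\alpha$-close* if

$$x_1\in S(p_1)\quad\text{and}\quad d(x_1,\bar x)+\|p_1-\bar p\|+\|\pi-\bar p\|<\alpha.$$

**Theorem 4.2.** *Under (2.1), the following statements are equivalent.*

*(a) $S$ has the Aubin property $[q]$ at $(\bar p,\bar x)$.*

*(b) For some $\lambda,\varepsilon,\delta>0$, condition (2.5) holds with $C=P$ for all $\pi\in B(\bar p,\delta)$.*

*(c) For some $\lambda\in(0,1)$ and $\varepsilon,\delta>0$, condition (4.2) holds for all $\pi\in B(\bar p,\delta)$.*

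*(d) For some $\alpha>0$ and $\lambda\in(0,1)$, procedure S2 finds a next iterate in each step, for all $\alpha$-close initial data.*

*(e) For some $\alpha>0$ and $\lambda\in(0,1)$, procedure S3 yields $\lim\lambda_k\ge\lambda$, for all $\alpha$-close initial data.*

*If $\pi=\bar p$ is fixed throughout, each of (b)–(e) is equivalent to calmness $[q]$ of $S$ at $(\bar p,\bar x)$. In (d) and (e), one may equally require the property for every run or for at least one run from the given data.* $\diamond$

*Proof.* We begin with two observations on neighborhoods. First, (a) means that for some $\alpha,L>0$, all $\alpha$-close data satisfy $S(\pi)\cap B(x_1,L\|p_1-\pi\|^q)\ne\emptyset$. Second, given $L,\varepsilon,\delta>0$, take $\alpha>0$ with

$$\alpha+L\alpha^q\le\varepsilon\quad\text{and}\quad2\alpha\le\delta. \tag{4.5}$$

Then $\alpha$-close data satisfy $\|p_1-\pi\|<\alpha$, hence (4.4), and $p_1,\pi\in B(\bar p,\delta)$.

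(a) $\Rightarrow$ (b), (c). Take $\varepsilon,\delta,L$ from (2.2) and $0<\lambda<\min\{1,L^{-1}\}$. The point $(p',x')=(\pi,\xi)$, with $\xi$ in the intersection (2.2), serves in both conditions.

(b) $\Rightarrow$ (a). Choose $\alpha$ by (4.5) with $L=\lambda^{-1}$, and apply Lemma 2.2.

(c) $\Rightarrow$ (d), (e), for every run. After decreasing $\lambda$, we may assume that it is a power of $1/2$. Choose $L$ by (4.3) and $\alpha$ by (4.5). Then (d) is Lemma 4.1(ii). In S3, as long as $\lambda_k\ge\lambda$, all moves made so far are $\lambda$-steps, so $z_k$ admits a $\lambda$-step by the same lemma. Thus no halving occurs when $\lambda_k=\lambda$, and $\lambda_k\ge\lambda$ for all $k$.

(d) or (e), for one run, $\Rightarrow$ (a). In case (d), the run is an infinite sequence of $\lambda$-steps. In case (e), only finitely many halvings occur, and omitting these idle iterations again leaves such a sequence. Lemma 4.1(i) gives (a), with $L$ from (4.3).

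No part of the argument changes $\pi$. So the same proof, with $\pi=\bar p$, gives the statement on calmness. $\square$
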